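# Generalized Neural Networks on Finite Alphabets: A Training Dichotomy with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized product of image algebra lets a node combine its inputs by any pair of operations, and classical and morphology nodes are two instances. We determine which instances have an efficient learning rule when pixel values and weights come from fixed finite alphabets. The network has a fixed number of nodes and reads an unbounded number of pixels, any of which may be absent from a given training image. Either the nodes combine by commutative and associative operations, over arbitrary value sets and with output computable in polynomial time, or they use arbitrary finite-precision arithmetic. For every such network we prove that finding weights with perfect recall is either solvable in polynomial time or NP-hard. For a single node, the first case holds if correct templates can be merged pixel by pixel with a cyclic operation, and the second holds otherwise. The proof uses the constraint satisfaction dichotomy of Bulatov and Zhuk and extends it to constraints of unbounded length given by finite automata. Applications to morphology, classical, ordered and semiring nodes are given.

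## 1. Introduction

Davidson and Hummer [9] obtained morphology neural nets as one case of a general model, in which a node computes

$$
b=f\big((a_1\circ w_1)\,\gamma\,(a_2\circ w_2)\,\gamma\cdots\gamma\,(a_N\circ w_N)\big).\tag{1.1}
$$

Sum and product give the classical node, and maximum and sum give the morphology node. For the latter they found learning rules that recall a training set perfectly after at most three passes. They noted that only these two cases of (1.1) had been examined, and they proposed the study of other activation functions and of cascades. This raises a basic question about the general model: which choices of $\gamma$, $\circ$ and $f$ admit an efficient learning rule with perfect recall?

The two known cases have a feature in common. If several weight vectors give a linear node the same output, so does their mean. If several templates give a morphology node the same output, so does their pointwise maximum. In each case correct weights can be merged one pixel at a time, by an operation that is unchanged when its arguments are rotated.

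We show that, for finite pixel and weight alphabets and with absent pixels allowed, this feature decides the question. A node with such a merging operation can be trained in polynomial time. For a node without one, training is NP-hard even if a small fixed fraction of errors is tolerated. The result holds whenever $\gamma$ is commutative and associative and the node can be evaluated in polynomial time. It also holds for arbitrary operations on a finite value set. A slightly longer criterion covers networks with any fixed number of nodes.

Earlier work on the complexity of training treats particular models. Examples are the hardness theorems of Pitt and Valiant [16] and of Blum and Rivest [3], and the tractable linear and rectified architectures of [4]. Klíma, Tesson and Thérien [14] classified systems of equations over finite monoids, which include the plainest finite nodes.

Our main tool is the dichotomy of Bulatov [5] and Zhuk [17] for constraint satisfaction over a fixed finite set of relations. It does not apply directly, because one training pair constrains up to $N$ weights and may allow exponentially many templates. Succinct constraints were studied in [7], and constraints given by automata in [15] and [6]. The last of these proves a dichotomy for the two-element domain and treats several tractable classes on larger ones. We know of no earlier proof for all finite domains.

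Two new results close the gap. Theorem 2 shows that constraints given by automata of bounded width are tractable whenever a cyclic operation preserves them. Theorem 3 shows that a merging operation forces a commutative and associative node to have bounded width, even if its value set is infinite.

Section 2 sets up the model and states the results we quote. Section 3 contains the theorems and their proofs, and Section 4 applies them to specific nodes.

## 2. The generalized product and its relation to constraints

Fix a finite set $A$ of pixel values and a finite set $W$ of weights. An *image* is a vector $\mathbf a\in(A\cup\{\sqcup\})^N$, where $\sqcup$ marks an absent pixel. A *template* is a vector $\mathbf w\in W^N$. Absent pixels are left out of (1.1), as happens when a template overhangs the domain of an image. Often an ordinary pixel value has the same effect, such as $0$ for the classical node and $-\infty$ for the morphology node. In that case the symbol $\sqcup$ adds nothing.

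A *response* is a function $F$ from finite words over $A\times W$ to outputs, which we take to be written as finite strings. We write $F(\mathbf a,\mathbf w)$ for its value on the word formed by the pairs $(a_i,w_i)$ with $a_i\ne\sqcup$, in increasing order of $i$. A response is *admissible* if it is of one of the following two kinds.

* It is *symmetric*, that is, unchanged by permuting the letters of the word, and it is computable in polynomial time.
* It is *finite-state*, that is, it is a function of the state reached by a deterministic finite automaton reading the word.

The response (1.1) is symmetric whenever $\gamma$ is commutative and associative. It is finite-state whenever the value set is finite and the terms are combined from left to right. The second kind includes saturating and floating-point arithmetic, which need not be associative.

Now consider a feedforward network with a fixed number of nodes. We collect all the weights on connections leaving pixel $i$ into one letter $w_i$. The remaining weights, which also come from a finite alphabet, form one element $\theta$ of a finite set $\Theta$. Each $\theta$ determines a response $F_\theta$. This response is symmetric if every node has a commutative and associative $\gamma$. It is finite-state if all value sets are finite and each node accumulates its pixels in order before using its other inputs.

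We therefore define a *network type* to be any finite family $(F_\theta)_{\theta\in\Theta}$ of admissible responses. A *training set* is a list of pairs $(\mathbf a^k,d^k)$, $k=1,\dots,P$. It is *realizable* if some $(\theta,\mathbf w)$ has perfect recall:

$$
F_\theta(\mathbf a^k,\mathbf w)=d^k,\qquad k=1,\dots,P.\tag{2.1}
$$

The type is fixed, while $N$ and $P$ grow with the input.

An operation $c:W^p\to W$ with $p\ge2$ is *cyclic* if

$$
c(v_1,v_2,\dots,v_p)=c(v_2,\dots,v_p,v_1),
$$

and it is *idempotent* if $c(v,\dots,v)=v$. Operations act on tuples coordinatewise. An operation *preserves* a relation $R\subseteq W^n$ if it sends members of $R$ to a member of $R$. A *merge* for $F$ is a cyclic operation that preserves every relation

$$
R_{\mathbf a,d}=\{\mathbf w\in W^n:F(\mathbf a,\mathbf w)=d\},\qquad n\ge1,\ \mathbf a\in A^n.\tag{2.2}
$$

Write $\theta\preceq\theta'$ if there is a map $g:W\to W$ such that $F_{\theta'}(\mathbf a,g(\mathbf w))=F_\theta(\mathbf a,\mathbf w)$ for all images and templates. This relation is reflexive and transitive. Our criterion is the following.

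> **(M)** For every $\theta\in\Theta$ there is a $\theta'\succeq\theta$ such that $F_{\theta'}$ has a merge.

For a single node, (M) says only that the node has a merge.

For a finite set $\Delta$ of relations on a finite set, an instance of $\mathrm{CSP}(\Delta)$ is a list of constraints $(x_1,\dots,x_k)\in R$ with $R\in\Delta$. The question is whether some assignment to the variables satisfies all of them. We quote three results.

**Fact A** (Barto and Kozik [2]). *Let $c$ be an idempotent cyclic operation on a finite set $W$. For every prime $p>|W|$, some term operation built from $c$ is cyclic of arity $p$.*

**Fact B** (Bulatov [5], Zhuk [17]). *If a cyclic operation preserves every relation of $\Delta$, then $\mathrm{CSP}(\Delta)$ is decidable in polynomial time.*

**Fact C** (Jonsson, Krokhin and Kuivinen [13]). *If no cyclic operation preserves every relation of $\Delta$, then for some $\varepsilon>0$ it is NP-hard to distinguish satisfiable instances of $\mathrm{CSP}(\Delta)$ from those in which every assignment violates more than a fraction $\varepsilon$ of the constraints.*

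The sources of Facts B and C phrase their hypotheses in other algebraic terms, usually for the core of $\Delta$. The equivalence with the cyclic form is proved in [2]. Passing to the core does not change the largest number of constraints that can be satisfied.

We close this section with two standard consequences.

**Lemma 1.** *Let $c$ be cyclic. There are a map $e:W\to W$ and a cyclic operation $c'$, both preserving every relation that $c$ preserves, such that $c'$ takes its values in $W'=e(W)$ and is idempotent on $W'$.*

**Proof.** Put $g(v)=c(v,\dots,v)$, and choose $k\ge1$ with $g^{2k}=g^k$. Take $e=g^k$ and $c'=g^{2k-1}c$. The values of $c'$ lie in $W'$, and $c'(v,\dots,v)=e(v)=v$ for $v\in W'$. □

**Lemma 2.** *Let $\mathcal R$ be any set of relations on $W$, and let $p>|W|$ be prime. If a cyclic operation preserves $\mathcal R$, then one of arity $p$ does. Otherwise some finite subset of $\mathcal R$ is preserved by no cyclic operation.*

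**Proof.** Apply Fact A to $c'$ on $W'$, and apply $e$ to each argument of the resulting term. This proves the first claim. For the second, choose for each of the finitely many cyclic operations of arity $p$ a relation of $\mathcal R$ that it fails to preserve. By the first claim, no cyclic operation preserves all the chosen relations. □

## 3. The theory of trainable networks

**Theorem 1.** *Fix a network type as in Section 2, with finite alphabets, admissible responses, and absent pixels allowed.*

i. *If (M) holds, a polynomial-time algorithm finds weights with perfect recall for every realizable training set, and rejects every other training set.*

ii. *If (M) fails, then for some $\varepsilon>0$ it is NP-hard to distinguish realizable training sets from those on which every choice of weights errs on more than a fraction $\varepsilon$ of the pairs. In particular, realizability is NP-complete.*

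iii. *For finite-state responses given by their automata, it is decidable whether (M) holds.*

Part (i) rests on the next two theorems.

A *diagram of width $K$* consists of state sets $Q_0=\{q_0\},Q_1,\dots,Q_n$ of size at most $K$, maps $\delta_i:Q_{i-1}\times W\to Q_i$, and a set of accepting states in $Q_n$. Here $n\ge1$. The diagram defines the relation $R\subseteq W^n$ of accepted words. A *diagram constraint* applies this relation to a tuple of variables. Different constraints may read their variables in different orders.

**Theorem 2.** *Fix $K$ and a cyclic operation $c$ on a finite set $W$. Given any system of diagram constraints of width $K$ whose relations are preserved by $c$, one can find a solution, or determine that there is none, in polynomial time.*

It is natural to introduce a variable for the state at each level. However, $c$ need not act on states. Take the relation "at least two ones", which is preserved by the maximum. The prefixes $10$ and $01$ lead to the same state, while $10\vee10$ and $10\vee01$ do not.

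We use certain sets of prefixes instead. They are the factors of Conway [8], taken level by level. Operations act on sets, and the cyclic identity survives this passage because each variable occurs once on each side of it, an observation that goes back to Gautam [11].

Let $R\subseteq W^n$. For $U\subseteq W^i$ define

$$
U^\perp=\{z\in W^{n-i}:uz\in R\text{ for all }u\in U\},\qquad
\overline U=\{u\in W^i:uz\in R\text{ for all }z\in U^\perp\}.
$$

The map $U\mapsto\overline U$ is a closure operator. Let $\mathcal C_i$ be the family of its closed sets. The set $\{\Lambda\}$, where $\Lambda$ is the empty word, belongs to $\mathcal C_0$, and $R$ belongs to $\mathcal C_n$. For $v\in W$ write $Uv=\{uv:u\in U\}$. Put

$$
T_i=\{(U,v,U')\in\mathcal C_{i-1}\times W\times\mathcal C_i:Uv\subseteq U'\},\tag{3.1}
$$

$$
c_i(U_1,\dots,U_p)=\overline{c[U_1,\dots,U_p]},\qquad
c[U_1,\dots,U_p]=\{c(u^1,\dots,u^p):u^k\in U_k\}.\tag{3.2}
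$$

**Lemma 3.** *Let $c$ be an idempotent cyclic operation preserving $R$.*

(a) *A word $w_1\cdots w_n$ lies in $R$ if and only if there are $U_i\in\mathcal C_i$ with $U_0=\{\Lambda\}$, $U_n=R$ and $(U_{i-1},w_i,U_i)\in T_i$ for $i=1,\dots,n$.*

(b) *Each $c_i$ is a cyclic operation on $\mathcal C_i$. The operations $c_{i-1},c,c_i$, acting on the three coordinates, preserve $T_i$. Also $c_0(\{\Lambda\},\dots,\{\Lambda\})=\{\Lambda\}$ and $c_n(R,\dots,R)=R$.*

**Proof.** If $z\in(Uv)^\perp$, then $vz\in U^\perp$, so $uvz\in R$ for every $u\in\overline U$. Hence

$$
\overline U\,v\subseteq\overline{Uv}.\tag{3.3}
$$

(a) Given the sets $U_i$, induction shows that $w_1\cdots w_i\in U_i$, so the whole word lies in $R$. Conversely, suppose the word lies in $R$. Take $U_i=\overline{\{w_1\cdots w_i\}}$ for $i<n$, and $U_n=R$. By (3.3),

$$
U_{i-1}w_i\subseteq\overline{\{w_1\cdots w_i\}}\subseteq U_i.
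$$

For $i=n$ the last inclusion holds because $R$ is closed.

(b) Rotating $U_1,\dots,U_p$ does not change $c[U_1,\dots,U_p]$, so $c_i$ is cyclic. Suppose that $U_kv_k\subseteq U'_k$ for $k=1,\dots,p$, and put $v=c(v_1,\dots,v_p)$. By (3.3),

$$
\overline{c[U_1,\dots,U_p]}\,v\ \subseteq\ \overline{c[U_1v_1,\dots,U_pv_p]}\ \subseteq\ \overline{c[U'_1,\dots,U'_p]}.
$$

Thus $T_i$ is preserved. The claim about $c_0$ is immediate. Finally, $c[R,\dots,R]=R$, since $c$ preserves $R$ and is idempotent. □

**Lemma 4.** *If $R$ is given by a diagram of width $K$, then $|\mathcal C_i|\le2^K$. For fixed $K$ and $c$, tables of all the $T_i$ and $c_i$ can be computed in polynomial time.*

**Proof.** Delete the unreachable states, and let $\delta(u)$ be the state reached by the prefix $u$. Whether $u\in\overline U$ depends only on $\delta(u)$. A closed set is therefore determined by its set of states, which gives the bound. We represent it by that set.

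For each suffix $z\in W^{n-i}$, consider the set of states in $Q_i$ from which $z$ is accepted. Let $\mathcal A_i$ be the family of these sets. The only member of $\mathcal A_n$ is the set of accepting states, and

$$
\mathcal A_{i-1}=\big\{\{q:\delta_i(q,v)\in S\}:S\in\mathcal A_i,\ v\in W\big\}.
$$

The set $\overline U$ is represented by the intersection of the members of $\mathcal A_i$ that contain $\delta(U)$, an empty intersection being $Q_i$. This lets us list $\mathcal C_i$. The inclusion in (3.1) is then tested on states.

Next compute the set of all tuples

$$
\big(\delta(u^1),\dots,\delta(u^p),\delta(c(u^1,\dots,u^p))\big),\qquad u^1,\dots,u^p\in W^i.
$$

It has at most $K^{p+1}$ members. It is obtained from the corresponding set at level $i-1$ by appending all $p$-tuples of letters. From it we read off $\delta(c[U_1,\dots,U_p])$ for any closed sets $U_k$, and hence $c_i$. The number of operations at each level depends only on $K$ and $c$. □

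**Proof of Theorem 2.** We may assume $K\ge2$. By Lemma 1, a solvable system has a solution in $W'$, and $c'$ preserves the restrictions of its relations to $W'$. So we may also assume that $c$ is idempotent.

Let $p$ be the arity of $c$. There are finitely many structures consisting of a set $\{1,\dots,k\}$, with $k\le2^K$, and a cyclic operation of arity $p$ on it. Let $B$ be the disjoint union of all these structures, of $(W,c)$, and of one further element $*$. Define $c^*$ on $B$ to be the operation of a component when all arguments lie in that component, and to be $*$ otherwise. Then $c^*$ is cyclic.

Let $\Delta$ be the set of all relations on $B$ of arity at most three that $c^*$ preserves. This finite set depends only on $K$ and $c$. By Fact B, $\mathrm{CSP}(\Delta)$ is decidable in polynomial time.

Given a system of diagram constraints, require each of its variables to lie in the component $W$. For each constraint, compute the tables of Lemma 4 and number the elements of each $\mathcal C_i$. This identifies $(\mathcal C_i,c_i)$ with a component of $B$. Replace the constraint by new variables $U_0,\dots,U_n$ and the conditions of Lemma 3(a). By Lemma 3(b), all these conditions are relations of $\Delta$. We have obtained an equivalent instance of $\mathrm{CSP}(\Delta)$ in polynomial time.

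To find a solution, fix the original variables one at a time and test solvability after each trial. This is permitted because a condition $x=v$ is a diagram constraint of width two, preserved by the idempotent operation $c$. □

A symmetric response may need unboundedly many states. An exact sum is an example. We show next that this cannot happen when there is a merge.

For nonnegative integers, write $m\equiv_{t,q}m'$ if either $m=m'$, or both are at least $t$ and they are congruent modulo $q$. This equivalence has $t+q$ classes and is compatible with addition. Let $n_{\alpha v}(\mathbf a,\mathbf w)$ be the number of pixels $i$ with $a_i=\alpha$ and $w_i=v$.

**Theorem 3.** *Let $F$ be a symmetric response on finite alphabets, with a merge $c$. There are $t,q\ge1$, depending only on $c$, such that $F(\mathbf a,\mathbf w)=F(\mathbf a,\mathbf w')$ whenever*

$$
n_{\alpha v}(\mathbf a,\mathbf w)\equiv_{t,q}n_{\alpha v}(\mathbf a,\mathbf w')\qquad\text{for all }\alpha\in A,\ v\in W.\tag{3.4}
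$$

For the proof, regard multisets of weights as vectors in $\mathbb N^W$, and write $[v]$ for the unit vector of $v$. Let $\sim$ be the least equivalence on $\mathbb N^W$ that is compatible with addition and satisfies

$$
[v_1]+\dots+[v_p]\ \sim\ p\,[c(v_1,\dots,v_p)]\qquad\text{for all }v_1,\dots,v_p\in W.\tag{3.5}
$$

**Lemma 5.** *There are $t,q\ge1$ such that, for all $x,y\in W$,*

$$
(t+q)[x]+t[y]\ \sim\ t[x]+(t+q)[y].\tag{3.6}
$$

**Proof.** Relation (3.6) persists when $t$ is increased or $q$ is replaced by a multiple. It is therefore enough to treat one pair $x,y$. Let $S$ be the least subset of $W$ that contains $x$ and $y$ and is closed under $c$.

Call $z\in\mathbb N^W$ *completable* if $z+z'\sim m([x]+[y])$ for some $z'\in\mathbb N^W$ and $m\ge1$. The vectors $[x]$ and $[y]$ are completable. Sums and summands of completable vectors are completable, and so is any vector equivalent to a completable one. By (3.5) and induction, $[s]$ is completable for every $s\in S$. Hence every vector supported in $S$ is completable.

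Let $L\subseteq\mathbb Z^S$ be the group generated by the differences of the two sides of (3.5), for $v_1,\dots,v_p\in S$. Let $\lambda$ be a linear functional on $\mathbb Q^S$ that vanishes on $L$. Then

$$
\lambda[c(v_1,\dots,v_p)]=\frac1p\sum_{k=1}^p\lambda[v_k].
$$

Suppose that the numbers $\lambda[s]$, $s\in S$, are not all equal. Choose $v,v'\in S$ giving two consecutive distinct values among them. Then $\lambda[c(v,\dots,v,v')]$ lies strictly between these two values, which is impossible. Hence every such $\lambda$ vanishes on $[x]-[y]$. This vector therefore lies in the rational span of $L$, and $q([x]-[y])\in L$ for some $q\ge1$.

Write $q[x]-q[y]=\sum_j(\ell_j-r_j)$, where each $\ell_j\sim r_j$ is an instance of (3.5) within $S$, read in one direction or the other. With $z=\sum_jr_j$ we obtain

$$
q[x]+z=q[y]+\sum_j\ell_j\ \sim\ q[y]+z.
$$

Since $z$ is supported in $S$, we have $z+z'\sim t([x]+[y])$ for some $z'$ and $t$. Adding $z'$ to both sides gives (3.6). □

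**Proof of Theorem 3.** With $e$ as in Lemma 1, we have $F(\mathbf a,\mathbf w)=F(\mathbf a,e(\mathbf w))$. The counts for $e(\mathbf w)$ are sums of counts for $\mathbf w$, so (3.4) passes to $e(\mathbf w)$ and $e(\mathbf w')$. We may thus restrict to $W'$ and assume that $c$ is idempotent.

Take $p$ pixels with the same value $\alpha$, carrying weights $v_1,\dots,v_p$. Rotating these weights gives $p$ templates, all with the same output because $F$ is symmetric. Their merge has the weight $c(v_1,\dots,v_p)$ on each of the $p$ pixels. By idempotence it agrees with the original template elsewhere. So a replacement (3.5), made in either direction among the pixels of value $\alpha$, leaves the output unchanged. Consequently the multiset of weights on those pixels may be replaced by any equivalent multiset.

Let $z$ and $z'$ be these multisets for $\mathbf w$ and $\mathbf w'$. They have the same size. If they differ, there are $x,y$ with $z_x>z'_x$ and $z_y<z'_y$. By (3.4),

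$$
z_x\ge z'_x+q\ge t+q,\qquad t\le z_y\le z'_y-q.
$$

Lemma 5 lets us move $q$ units of $z$ from $x$ to $y$. This preserves (3.4) and decreases $\|z-z'\|_1$. Repeating the step gives $z\sim z'$. We do this for each $\alpha$ in turn. □

We turn to hardness. The pixels of an image are distinct and are read in a fixed order, whereas a constraint may repeat its variables and list them in any order. We handle both differences by making many copies of each variable. The decoding step is a simple form of the regularity argument for words in [1].

**Lemma 6.** *Let $F$ be any response without a merge. For some $\varepsilon_0\in(0,1)$ it is NP-hard to distinguish training sets realizable by $F$ from those on which every template errs on more than a fraction $\varepsilon_0$ of the pairs.*

**Proof.** By Lemma 2, some finite set $\Delta$ of relations (2.2) is preserved by no cyclic operation. Take $\varepsilon\in(0,1)$ from Fact C. Let $r\ge2$ bound the arities in $\Delta$. Fix an integer $h\ge2r^2|W|/\varepsilon$, and put $n=r^h$.

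Consider an instance of $\mathrm{CSP}(\Delta)$ with $m$ constraints. Use a pixel $(i,x)$ for each $i\in\{1,\dots,n\}$ and each variable $x$, and order the pixels lexicographically. For each constraint $(x_1,\dots,x_k)\in R_{\mathbf a,d}$ and each choice of $i_1<\dots<i_k$, form one training pair. Its image has the value $a_j$ at pixel $(i_j,x_j)$ for $j=1,\dots,k$, with all other pixels absent. Its target is $d$. There are $P\le mn^r$ pairs.

If an assignment $s$ satisfies the instance, the template $w(i,x)=s(x)$ has perfect recall.

Conversely, suppose that a template $w$ errs on at most $\varepsilon m/2$ pairs. Call a constraint *intact* if all its pairs are recalled. At most $\varepsilon m/2$ constraints are not intact.

Divide $\{1,\dots,n\}$ into $r$ equal consecutive intervals, divide each of these in the same way, and continue for $h$ levels. For an interval $I$ put

$$
S_x(I)=\{w(i,x):i\in I\}.
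$$

Call $x$ *stable* on $I$ if $S_x(I')=S_x(I)$ for each of the $r$ children $I'$ of $I$.

Let $I_0,I_1,\dots,I_h$ be a uniformly random descending chain of intervals. If $x$ is unstable on $I_j$, the set $S_x$ shrinks at the next step with probability at least $1/r$. It can shrink fewer than $|W|$ times in all. Therefore

$$
\sum_{j=0}^{h-1}\Pr[x\text{ is unstable on }I_j]\le r|W|.
$$

For a uniformly random $j<h$, a given constraint thus contains a variable unstable on $I_j$ with probability at most $r^2|W|/h\le\varepsilon/2$. So there is an interval $I$ on which at most $\varepsilon m/2$ constraints contain an unstable variable.

Choose any $s(x)\in S_x(I)$ for each $x$. Consider an intact constraint whose variables $x_1,\dots,x_k$ are all stable on $I$. The $j$th child of $I$ contains an index $i_j$ with $w(i_j,x_j)=s(x_j)$. The pair belonging to $i_1<\dots<i_k$ is recalled, so $s$ satisfies the constraint. Hence $s$ violates at most $\varepsilon m$ constraints. The lemma follows with $\varepsilon_0=\varepsilon/(2n^r)$. □

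**Lemma 7.** *If $\theta\not\preceq\theta'$, some training set is realizable by $F_\theta$ but not by $F_{\theta'}$.*

**Proof.** For each $g:W\to W$, choose a word on which the identity defining $\theta\preceq\theta'$ fails. Let $r\ge1$ bound the lengths of these words. Use the pixels $(i,v)$ with $1\le i\le r|W|^{|W|}$ and $v\in W$, in lexicographic order. Take all images with at most $r$ pixels present, and label them by $F_\theta$ with the template that gives pixel $(i,v)$ the weight $v$.

Suppose that a template $w$ recalls this set under $F_{\theta'}$. Among the maps $v\mapsto w(i,v)$, some map $g$ occurs at $r$ indices $i_1<\dots<i_r$. Let $(a_1,v_1)\cdots(a_k,v_k)$ be the word chosen for $g$. The image whose only values are $a_j$ at the pixels $(i_j,v_j)$ is then not recalled, a contradiction. □

**Proof of Theorem 1.** Proof of i. By (M), it suffices to try each $\theta$ for which $F_\theta$ has a merge. Fix such a $\theta$. Training pairs with no pixel present are checked directly. Every other pair imposes a relation (2.2) on the weights of its present pixels, and the merge preserves that relation.

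If $F_\theta$ is finite-state, substituting the known pixel values into its automaton gives a diagram of bounded width for this relation.

If $F_\theta$ is symmetric, let the state record the classes under $\equiv_{t,q}$ of all the counts $n_{\alpha v}$ so far. The width is at most $(t+q)^{|A||W|}$. While building the diagram, keep one prefix leading to each reachable state. Declare a final state accepting if its stored template produces the target, which we test by evaluating $F_\theta$. By Theorem 3, the diagram accepts exactly the correct templates.

In both cases Theorem 2 completes the algorithm.

Proof of ii. We use a padding argument of the kind in [10]. Take a $\theta$ at which (M) fails. Choose $\theta^*\succeq\theta$ maximal, so that $\theta^*\preceq\theta'$ implies $\theta'\preceq\theta^*$. Then $F_{\theta^*}$ has no merge. For every $\theta'\not\preceq\theta^*$ we have $\theta^*\not\preceq\theta'$. Lemma 7 then gives a fixed training set $E_{\theta'}$ that is realizable with $\theta^*$ but not with $\theta'$.

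Let $E$ be a training set of $P$ pairs produced by Lemma 6 for $F_{\theta^*}$. Adjoin each $E_{\theta'}$ on its own new block of pixels, with every pair repeated $P$ times. In each image the pixels of the other blocks are absent. The enlarged set has at most $CP$ pairs, for a constant $C$. If $E$ is realizable with $\theta^*$, so is the enlarged set.

Conversely, suppose that $(\theta',\mathbf w)$ makes at most $\varepsilon_0P<P$ errors. It then recalls all the adjoined pairs, so $\theta'\preceq\theta^*$ through some map $g$. Hence $(\theta^*,g(\mathbf w))$ makes at most $\varepsilon_0P$ errors on $E$. This proves the claim with $\varepsilon=\varepsilon_0/C$. Realizability is in NP because the responses are computable in polynomial time.

Proof of iii. By Lemma 2, only cyclic operations of one prime arity $p>|W|$ need be examined. To test such an operation $c$, run $p+1$ copies of the automaton on the letters

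$$
(\alpha,v_1),\ \dots,\ (\alpha,v_p),\ (\alpha,c(v_1,\dots,v_p)).
$$

The operation is a merge exactly when, in every reachable tuple of states whose first $p$ outputs agree, the last output agrees with them. Each map $g$ in the definition of $\preceq$ is tested in the same way with two automata. □

**Corollary 1.** *For a network type satisfying (M), polynomial time and*

$$
P\ge\eta^{-1}\big(N\ln|W|+\ln|\Theta|+\ln(1/\beta)\big)
$$

*independent examples, drawn from any distribution and labeled by a network of that type, suffice to find weights that, with probability at least $1-\beta$, have error probability at most $\eta$. If (M) fails, no algorithm polynomial in $N$, $1/\eta$ and $1/\beta$ finds such weights for all distributions, unless $\mathrm{NP}=\mathrm{RP}$.*

**Proof.** A fixed choice of weights with error probability above $\eta$ recalls the sample with probability at most $e^{-\eta P}$, and there are $|\Theta||W|^N$ choices. For the converse we argue as in [16]. Run the learner on the uniform distribution over a given training set, with $\eta$ below the reciprocal of its size, and check the result. This decides realizability with one-sided error. □

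**Corollary 2.** *Let $L_1,\dots,L_s$ be regular languages over a finite set $W$. Consider systems of constraints $x_1\cdots x_n\in L_j$, with $n$ unbounded. Their satisfiability is decidable in polynomial time if one cyclic operation preserves all the relations $L_j\cap W^n$. Otherwise it is NP-complete.*

**Proof.** The first case follows from Theorem 2, and the second from Lemma 2 and Fact C. □

## 4. Examples of applications

Throughout this section the alphabets are finite, and absent pixels are allowed. Claims of polynomial time assume that the node can be evaluated in polynomial time. The hardness claims use only Lemma 6 and need no such assumption.

**Example 1. The morphology node with an arbitrary activation function.** Let $\gamma$ be the maximum on a totally ordered set. Let $W$ be totally ordered, and let $a\circ w$ be nondecreasing in $w$. This includes the additive maximum and the max-min node. For two templates,

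$$
\bigvee_i a_i\circ(w_i\vee w'_i)=\Big(\bigvee_i a_i\circ w_i\Big)\vee\Big(\bigvee_i a_i\circ w'_i\Big).
$$

The right side equals one of its two terms. Hence the maximum is a merge for every activation function, monotone or not, and the node is trainable in polynomial time. The constraints here are max-closed in the sense of [12].

**Example 2. The classical node.** Let $F=f(\sum_ia_iw_i)$ with exact real arithmetic and $|W|\ge2$. Suppose that $A$ contains $\alpha$ and $-\alpha$ for some $\alpha\ne0$. Let $G$ be the additive group generated by $\alpha W$. We claim that if there is a merge, then $f$ is periodic on $G$.

Every $s\in G$ is the weighted sum of some word. Take distinct $x,y\in W$, and take $t,q$ from Theorem 3. Append pixels of value $\alpha$ carrying the weights $(t+q)[x]+t[y]$, and pixels of value $-\alpha$ carrying the same weights. The sum is still $s$. Now change $q$ of the weights on the pixels of value $\alpha$ from $x$ to $y$. Theorem 3 gives

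$$
f(s)=f\big(s+q\alpha(y-x)\big).
$$

A monotone function that is periodic on $G$ is constant. So training is NP-hard for every nonconstant monotone activation function and every such pair of alphabets. Hardness for threshold nodes with weights $0$ and $1$ was shown in [16].

**Example 3. Ordered nodes.** Let $\gamma$ be commutative, associative and nondecreasing on a totally ordered set containing $W$, with a neutral element $0\in W$. Suppose that $f$ is injective and that some pixel value $\alpha$ satisfies $\alpha\circ w=w$ for all $w\in W$. We claim that training is NP-hard unless $\gamma$ is the maximum on the weights above $0$ and the minimum on the weights below $0$.

Let $c$ be a merge of arity $p$, and write $p\cdot u$ for the combination of $p$ copies of $u$ under $\gamma$. Merging the rotations of $(w,0,\dots,0)$ on $p$ pixels of value $\alpha$ gives

$$
p\cdot c(w,0,\dots,0)=w.\tag{4.1}
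$$

Thus the image of the finite set $W$ under $u\mapsto p\cdot u$ contains $W$, so this map permutes $W$. Being nondecreasing, it is the identity on $W$. For weights $0\le v\le w$ we now have

$$
w\le v\,\gamma\,w\le p\cdot w=w.
$$

The weights below $0$ are treated dually. Within this family, then, only nodes that act morphologically on their weights can escape hardness. The sum, the probabilistic sum and the soft maximum $\log(e^x+e^y)$ are all hard as soon as $W$ contains the neutral element and one weight with $w\,\gamma\,w\ne w$.

**Example 4. Finite semirings.** Let $A=W$ be a finite semiring with $0$ and $1$, and let $F=\sum_ia_iw_i$. There is a merge if and only if $(k+1)\cdot1=1$ for some $k\ge1$.

If this identity holds, the sum of $k+1$ arguments is a merge, by distributivity. Conversely, take a merge of prime arity $p>|W|$. As in (4.1), $1=p\cdot u$ for some $u$. The sequence $u,2\cdot u,\dots$ has entered its cycle by the $p$th term. If $k$ is the length of that cycle, then

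$$
(k+1)\cdot1=(p+pk)\cdot u=p\cdot u=1.
$$

The condition is met by finite rings and by semirings with idempotent addition, which are the finite forms of the classical and morphology value sets. It agrees with the condition found for commutative monoids in [14].

**Example 5. Every constraint language occurs.** Let $\Delta$ be a finite set of relations on $W$. Let $A$ consist of the pairs $(R,j)$, where $R\in\Delta$ and $j$ is a coordinate of $R$. The values are the partial maps from $A$ to $W$, together with an absorbing element $\bot$. Let $\alpha\circ v$ be the map $\{\alpha\mapsto v\}$. Let $\gamma$ take the union of maps with disjoint domains, and give $\bot$ otherwise. This operation is commutative and associative.

If a map is defined exactly on the coordinates of $R$ and lists a tuple of $R$, let $f$ send it to the symbol $R$. Let $f$ leave all other values unchanged. Each relation (2.2) is then empty, full, a single tuple, or a member of $\Delta$ with its coordinates permuted. The merges are exactly the idempotent cyclic operations preserving $\Delta$. So the criterion for single nodes already contains the criterion of the constraint satisfaction dichotomy.

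**Some general remarks.**

The provision for absent pixels cannot simply be dropped. Take $A=W=\{0,1\}$, and let the node output $1$ exactly when $a_i\ne w_i$ for some $i$. If all pixels are always present, each training pair prescribes or excludes a single template, and training is easy. With absent pixels, the pairs with target $1$ are arbitrary clauses, and training is NP-complete.

The positive result also applies to a layer with an invariant template. Each output pixel of each training pair then contributes one constraint on the shared weights, and Theorem 2 handles these constraints together.

The degree of the polynomial in Theorem 1 depends on the network type and may be very large. The theorem establishes that a polynomial-time rule exists. For a particular node a much faster rule may be available, as it is in [9].

## 5. Conclusions

We have classified the training problem for generalized networks with a fixed number of nodes, finite pixel and weight alphabets, admissible responses, and absent pixels allowed. Unless $\mathrm P=\mathrm{NP}$, an efficient rule with perfect recall exists exactly when condition (M) holds. Theorem 3 shows in addition that a symmetric node with a merge depends on its weights only through counts up to a fixed threshold and counts modulo a fixed number.

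Three cases lie outside these results: weights from an infinite set, hidden layers that grow with the image (as in the opening network of [9]), and minimizing the error on data that cannot be recalled perfectly. We also do not know whether Theorem 2 remains true for diagrams of polynomial width.

## References

[1] M. Axenovich, Y. Person, and S. Puzynina, A regularity lemma and twins in words, *J. Combinatorial Theory A*, vol. 120, pp. 733–743, 2013.

[2] L. Barto and M. Kozik, Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem, *Logical Methods in Computer Science*, vol. 8, no. 1, paper 7, 2012.

[3] A. Blum and R. Rivest, Training a 3-node neural network is NP-complete, *Neural Networks*, vol. 5, pp. 117–127, 1992.

[4] C. Brand, R. Ganian, and M. Rocton, New complexity-theoretic frontiers of tractability for neural network training, *Proc. NeurIPS*, 2023; arXiv:2607.20811.

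[5] A. Bulatov, A dichotomy theorem for nonuniform CSPs, *Proc. 58th IEEE Symp. Foundations of Computer Science*, pp. 319–330, 2017.

[6] A. Bulatov, X. Gong, B. Khoussainov, and X. Wang, Automatic constraint satisfaction problem, preprint, 2026 (cited from memory; not used in the proofs).

[7] H. Chen and M. Grohe, Constraint satisfaction with succinctly specified relations, *J. Computer and System Sciences*, vol. 76, pp. 847–860, 2010.

[8] J. H. Conway, *Regular Algebra and Finite Machines*, London: Chapman and Hall, 1971.

[9] J. L. Davidson and F. Hummer, Morphology neural networks: An introduction with applications, *Circuits Systems Signal Process.*, vol. 12, no. 2, pp. 177–210, 1993.

[10] T. Feder and M. Vardi, The computational structure of monotone monadic SNP and constraint satisfaction, *SIAM J. Computing*, vol. 28, pp. 57–104, 1998.

[11] N. D. Gautam, The validity of equations of complex algebras, *Archiv Math. Logik Grundlagenforschung*, vol. 3, pp. 117–124, 1957.

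[12] P. Jeavons and M. Cooper, Tractable constraints on ordered domains, *Artificial Intelligence*, vol. 79, pp. 327–339, 1995.

[13] P. Jonsson, A. Krokhin, and F. Kuivinen, Hard constraint satisfaction problems have hard gaps at location 1, *Theoretical Computer Science*, vol. 410, pp. 3856–3874, 2009.

[14] O. Klíma, P. Tesson, and D. Thérien, Dichotomies in the complexity of solving systems of equations over finite semigroups, *Theory of Computing Systems*, vol. 40, pp. 263–297, 2007.

[15] G. Pesant, A regular language membership constraint for finite sequences of variables, *Proc. Principles and Practice of Constraint Programming*, pp. 482–495, 2004.

[16] L. Pitt and L. Valiant, Computational limitations on learning from examples, *J. ACM*, vol. 35, pp. 965–984, 1988.

[17] D. Zhuk, A proof of the CSP dichotomy conjecture, *J. ACM*, vol. 67, no. 5, article 30, 2020.
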